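\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\del}{\partial}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\VV}{\mathscr{V}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\EE}{\mathfrak{E}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Null-controllability of the Stefan problem: a short proof]
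{A short proof of local null-controllability for the Stefan problem
with surface tension in a periodic box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Geshkovski and Maity. The one-phase
Stefan problem with positive surface tension, in a two-dimensional
horizontally periodic strip, can be brought to rest in any positive time by a
heat source acting on any non-empty open set, provided that the initial data
are compatible and small in $H^1\times H^{5/2}$. An explicit change of
variables makes both conditions on the free boundary exactly linear. Adding
the square of a conserved quantity to the energy makes the linearized operator
self-adjoint, and a spectral inequality then follows by Lagrange interpolation,
with no computation of eigenvalues. A single time iteration, carried out on
the nonlinear system, completes the proof.
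\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

{\small\noindent\textbf{AMS Subject Classification.} 93B05, 35R35, 80A22, 93C20.}

\section{Introduction and main results}

The Stefan problem describes heat conduction in a liquid whose boundary moves
by melting and freezing. To bring such a system to rest, a heat source inside
the liquid must both cancel the temperature and flatten the interface, on which
it has no direct action. Geshkovski and Maity \cite{GM} showed that, in a planar
periodic strip and in the presence of surface tension, this is possible near
equilibrium. The purpose of this paper is to give a simpler proof of their
theorem.

\subsection{Setup}
Let $\T:=\R/2\pi\Z$ and $\Omega:=\T\times(-1,1)$. A prime denotes the derivative
along $\T$. To a height function $h>-2$ on $\T$ we associate the domain
\[
\Omega_h:=\{z\in\T\times\R \mid -1<z_2<1+h(z_1)\}.
\]
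When $h$ depends on time, we write $\Omega(t):=\Omega_{h(t)}$, and $\Gamma(t)$
for its upper boundary. Given $\sigma>0$ and an open set $\omega\subset\Omega$,
the temperature $\varrho$ and the height $h$ obey
\begin{equation}\label{eq:stefan}
\boxed{
\begin{cases}
\del_t\varrho-\Delta\varrho=u1_\omega &\text{in }\Omega(t),\\
\del_th+\nabla\varrho\cdot(-h',1)=0 &\text{on }\Gamma(t),\\
\varrho=-\sigma\,(1+|h'|^2)^{-3/2}\,h'' &\text{on }\Gamma(t),\\
\varrho=0 &\text{on }\T\times\{-1\},\\
(\varrho,h)|_{t=0}=(\varrho^0,h^0),
\end{cases}}
\end{equation}
where $u$ is the control. The second line is the Stefan condition, and the third
is the Gibbs--Thomson condition. A \emph{solution} on $[0,T]$ is a pair
\begin{equation}\label{eq:class}
\begin{aligned}
h&\in C^0([0,T];H^{5/2}(\T))\cap L^2(0,T;H^{7/2}(\T)),\\
\varrho&\in C^0([0,T];H^1(\Omega(\cdot)))\cap L^2(0,T;H^2(\Omega(\cdot)))
\end{aligned}
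\end{equation}
which satisfies \eqref{eq:stefan} in the sense of distributions and traces. The
spaces on $\Omega(\cdot)$ are defined by pulling back to $\Omega$ with the
stretching $x\mapsto(x_1,x_2+\frac12(1+x_2)h(t,x_1))$.

\subsection{Main results}
The following is \cite[Theorem 1.1]{GM}, with the dependence on $T$ made
explicit.

\begin{theorem}\label{thm:main}
Let $\sigma>0$, and let $\omega\subset\Omega$ be open and non-empty. There is
$M>0$ with the following property. Let $T>0$, and let
$(\varrho^0,h^0)\in H^1(\Omega_{h^0})\times H^{5/2}(\T)$, with $h^0>-1$, satisfy
the third and fourth lines of \eqref{eq:stefan} and
\[
\varepsilon:=\|\varrho^0\|_{H^1(\Omega_{h^0})}+\|h^0\|_{H^{5/2}(\T)}
\le e^{-M(1+1/T)}.
\]
Then there is $u\in L^2((0,T)\times\omega)$, of norm at most
$e^{M(1+1/T)}\varepsilon$, for which \eqref{eq:stefan} has exactly one solution
in the class \eqref{eq:class}, and this solution satisfies $h(T)=0$ on $\T$ and
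$\varrho(T)=0$ in $\Omega(T)=\Omega$.
\end{theorem}

The linearization of \eqref{eq:stefan} at rest is\footnote{Replacing $(y,u)$ by
$(-y,-u)$ gives the sign convention of \cite{GM}.}
\begin{equation}\label{eq:linear}
\boxed{
\begin{cases}
\del_ty-\Delta y=u1_\omega &\text{in }\Omega,\\
\del_th+\del_2y(\cdot,1)=0 &\text{on }\T,\\
y(\cdot,1)=-\sigma h'',\quad y(\cdot,-1)=0 &\text{on }\T.
\end{cases}}
\end{equation}
For $X=(y,h)$ in $\HH:=L^2(\Omega)\times H^1(\T)$, put
\begin{equation}\label{eq:norm}
m(X):=\int_\Omega(1+x_2)\,y+2\int_\T h,
\qquad
\|X\|_\HH^2:=\int_\Omega y^2+\sigma\int_\T|h'|^2+m(X)^2.
\end{equation}
This Hilbert norm is equivalent to the usual one, since $y$ and $m(X)$ control
the mean of $h$. We will see that \eqref{eq:linear} reads
$\del_tX+\bA X=(u1_\omega,0)$, where $\bA$ is self-adjoint and non-negative for
this norm. Let $E_\mu$ be the spectral subspace of $\bA$ for the interval
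$[0,\mu^2]$. The only observability estimate we need is the next one.

\begin{theorem}\label{thm:spectral}
Let $\sigma>0$, and let $\omega\subset\Omega$ be open and non-empty. There is
$K_0>0$ such that, for all $\mu\ge1$ and $X=(y,h)\in E_\mu$,
\[
\|X\|_\HH\le e^{K_0\mu}\,\big\|y+m(X)(1+x_2)\big\|_{L^2(\omega)}.
\]
\end{theorem}

\subsection{Strategy of proof}
The argument has four parts.

\smallskip\noindent
\textit{\textbf{Part 1.} A symmetrizing norm.}
The energy $\int y^2+\sigma\int|h'|^2$ does not see the mean of $h$. The
quantity $m(X)$ does, and it is conserved by \eqref{eq:linear} when $u=0$.
Adding its square to the energy therefore gives a norm without destroying the
symmetry of the operator. The horizontal average needs no separate treatment.

\smallskip\noindent
\textit{\textbf{Part 2.} Bernstein inequalities yield
Theorem \ref{thm:spectral}.}
On $E_\mu$, a horizontal derivative costs a factor $C\mu$ and the Laplacian
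costs $\mu^2$. Since $\del_2^2=\Delta-\del_1^2$, every derivative costs $C\mu$.
Along any segment, the observed function is thus exponentially close to a
polynomial of degree comparable to $\mu$, and such a polynomial is controlled by
its values in $\omega$.

\smallskip\noindent
\textit{\textbf{Part 3.} Making the boundary conditions linear.}
We flatten the domain by a map whose vertical derivative is normal to the
interface, and divide the temperature by an extension of
$(1+|h'|^2)^{-3/2}$. For the right length of the normal vector, the boundary
conditions become exactly those of \eqref{eq:linear}. The whole nonlinearity is
then an $L^2$ source in the heat equation.

\smallskip\noindent
\textit{\textbf{Part 4.} One iteration yields Theorem \ref{thm:main}.}
To a state of size $\varepsilon$ we apply a control which, for the linear
system, cancels the component in $E_\mu$, where $\mu$ is a small multiple of
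$\log(1/\varepsilon)$. After a time of order $1/\mu$, the nonlinear state has
size at most $\varepsilon^{5/4}$. We repeat this step, and the durations form a
convergent geometric series.

\subsection{Outline}
Section \ref{sec:discussion} compares the proof with earlier work. Sections
\ref{sec:semigroup} and \ref{sec:spectral} contain Parts 1 and 2, and Section
\ref{sec:nonlinear} contains Parts 3 and 4. Section \ref{sec:epilogue} records
the limits of the method. A regularity lemma, used only for uniqueness, is
proved in Appendix \ref{sec:toolkit}.

\subsection{Notation}
We write $\del_j=\del_{x_j}$ and $\be_2=(0,1)$. Constants $C$, and those implicit
in $\lesssim$, depend only on $\sigma$ and $\omega$. The letter $I$ denotes a
compact time interval of length at most $1$.

\section{Discussion}\label{sec:discussion}

\subsection{Previous work}
For the uncontrolled problem with surface tension, see \cite{EPS}. Most
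controllability results for Stefan problems concern an interface described by a
single number, as in one dimension \cite{AFLS} or under radial symmetry
\cite{LY}. The only earlier proof of Theorem \ref{thm:main} that we know is the
one in \cite{GM}.

That proof expands in Fourier series in $x_1$. For the non-zero modes, it locates
the eigenvalues, proves a uniform gap and uniform lower bounds on the
eigenfunctions, and applies an inequality for sums of real exponentials. The zero
mode is treated through Carleman-based results and a moment problem. A
Lebeau--Robbiano iteration \cite{LR} then controls the linear system. A second
iteration, the source term method of \cite{LTT}, is adapted to boundary sources
in fractional Sobolev spaces in time, and leads to a fixed point in weighted
spaces.

Here Theorem \ref{thm:spectral} replaces the whole mode-by-mode analysis, there
are no boundary sources or weights, and one iteration replaces two. We use
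textbook facts only: embedding, product and trace theorems in Sobolev spaces,
$H^2$ regularity for the Laplacian, the representation and spectral theorems for
closed forms, Lagrange interpolation, and the contraction principle. No
controllability or unique continuation result is quoted.

Several ideas are borrowed.
\begin{itemize}
\item The energy, and the symmetry of the operator on the non-zero modes, are in
\cite{GM}. The conservation of $m$ is a linearized form of the classical
first-moment identity for the one-dimensional Stefan problem.
\item Deducing spectral inequalities from Bernstein inequalities is the approach
of Kovrijkine \cite{Ko}, developed for spectral subspaces by Egidi and Seelmann
\cite{ES}. Propagating smallness by polynomial interpolation is also classical.
For a fluid--structure system, Buffe and Takahashi \cite{BT} prove a spectral
inequality for the coupled operator by the elliptic method of \cite{LR}.
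\item Flattening along normal directions goes back to Hanzawa \cite{Ha}. For
viscous surface waves, Beale \cite{Be} uses a smoothing extension of the height,
and transforms the unknown so that the divergence constraint stays linear.
\item Alternating control and dissipation is due to Lebeau and Robbiano
\cite{LR}. Xiang \cite{Xi} passes directly from a spectral inequality to
nonlinear null-controllability, for the Navier--Stokes equations.
Alabau-Boussouira, Cannarsa and Urbani \cite{ACU} iterate linear controls with a
quadratic error. Part 4 is a variant of these arguments; see \cite{Ma} for a
survey of time iterations.
\end{itemize}
What we contribute is the norm \eqref{eq:norm}, the observation that Bernstein
inequalities survive the dynamic boundary condition, and the change of variables
\eqref{eq:change}.

\subsection{Extensions}
Two further statements of \cite{GM} follow from the proof.

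\begin{remark}[The linear system]
With the nonlinearity removed, Section \ref{sec:iteration} controls
\eqref{eq:linear} from any datum in $\DD(\bA^{1/2})$, by homogeneity. Data in
$\HH$ reduce to this case after free evolution during a time $T/2$, because
$\|\bA^{1/2}e^{-t\bA}\|\le t^{-1/2}$. Thus \eqref{eq:linear} is
null-controllable in $\HH$ with cost $e^{C(1+1/T)}$, which is
\cite[Theorem 1.2]{GM}.
\end{remark}

\begin{remark}[Regularity in time]
Our solution has $h\in H^1_tH^1_x$, and its transformed temperature $y$ lies in
$L^2_tH^2_x\cap H^1_tL^2_x$. The Dirichlet and Neumann traces of such a function
belong to $H^{3/4}_tL^2_x$ and $H^{1/4}_tL^2_x$ \cite[Chapter 4]{LM}. The
boundary conditions of \eqref{eq:linear} then give
$h\in H^{3/4}_tH^2_x\cap H^{5/4}_tL^2_x$, as in \cite[Theorem 6.2]{GM}.
\end{remark}

\section{The linear semigroup}\label{sec:semigroup}

\subsection{Functional setting}
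Let
\[
\VV:=\big\{(y,h)\in H^1(\Omega)\times H^{5/2}(\T)\ \big|\
y(\cdot,-1)=0,\ y(\cdot,1)=-\sigma h''\big\},
\]
with $\|X\|_\VV^2:=\|X\|_\HH^2+\|\nabla y\|_{L^2}^2$. The trace theorem gives
$\|h''\|_{H^{1/2}}\lesssim\|y\|_{H^1}$ on $\VV$, so this norm is equivalent to
that of $H^1\times H^{5/2}$ and $\VV$ is complete. The space $\VV$ is dense in
$\HH$, as it contains $(\varphi-\frac\sigma2(1+x_2)h'',h)$ for all
$\varphi\in C_c^\infty(\Omega)$ and $h\in C^\infty(\T)$. Hence
$X\mapsto\|\nabla y\|_{L^2}^2$, with domain $\VV$, is a densely defined closed
quadratic form on $\HH$. We \emph{define} $\bA$ as the associated non-negative
self-adjoint operator. In particular, $\|X\|_\VV=\|(1+\bA)^{1/2}X\|_\HH$.

\begin{proposition}[Identification of $\bA$]\label{prop:A}
We have
\begin{gather*}
\DD(\bA)=\{(y,h)\in\VV\mid y\in H^2(\Omega),\ \del_2y(\cdot,1)\in H^1(\T)\},\\
\bA(y,h)=(-\Delta y,\ \del_2y(\cdot,1)).
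\end{gather*}
Moreover, every $X=(y,h)\in\DD(\bA)$ satisfies $m(\bA X)=0$ and
$\|y\|_{H^2}+\|h''\|_{H^{3/2}}\lesssim\|\bA X\|_\HH$.
\end{proposition}

\begin{proof}
Let $X\in\VV$ and $(f,g)\in\HH$. For $(\varphi,k)\in\VV$ we have
$\sigma\int_\T g'k'=\int_\T g\,\varphi(\cdot,1)$. So $\bA X=(f,g)$ means that
\[
\int_\Omega\nabla y\cdot\nabla\varphi
=\int_\Omega f\varphi+\int_\T g\,\varphi(\cdot,1)+m(f,g)\,m(\varphi,k)
\qquad\text{for all }(\varphi,k)\in\VV.
\]
The choice $(\varphi,k)=(0,1)$ forces $m(f,g)=0$. The condition is therefore
equivalent to $m(f,g)=0$ together with
\begin{equation}\label{eq:weak}
\int_\Omega\nabla y\cdot\nabla\varphi
=\int_\Omega f\varphi+\int_\T g\,\varphi(\cdot,1)
\end{equation}
for all $\varphi\in H^1(\Omega)$ which vanish on the bottom and have mean zero on
the top. Since $\int_\Omega\del_2y=-\sigma\int_\T h''=0$, the equation $m(f,g)=0$
is exactly \eqref{eq:weak} for $\varphi=1+x_2$. Thus $\bA X=(f,g)$ if and only if
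\eqref{eq:weak} holds for all $\varphi\in H^1(\Omega)$ vanishing on the bottom.

This is the weak form of $-\Delta y=f$, $\del_2y(\cdot,1)=g$, $y(\cdot,-1)=0$.
The two boundary components are disjoint, so elliptic regularity gives
$\|y\|_{H^2}\lesssim\|f\|_{L^2}+\|g\|_{H^{1/2}}$. The bound on $h''$ follows by
taking the trace.
\end{proof}

Define $\bB:L^2(\Omega)\to\HH$ by $\bB f:=(f,0)$. By \eqref{eq:norm}, its adjoint
is
\[
\bB^*X=y+m(X)(1+x_2).
\]

\subsection{Well-posedness}
Set $\EE(I):=C^0(I;\VV)\cap L^2(I;\DD(\bA))\cap H^1(I;\HH)$, with
\[
\|X\|_{\EE}:=\sup_I\|X\|_\VV+\|\bA X\|_{L^2(I;\HH)}+\|\del_tX\|_{L^2(I;\HH)}.
\]
For $X^0\in\VV$ and $f\in L^2(I\times\Omega)$, the equation
$\del_tX+\bA X=\bB f$ has a unique solution in $\EE(I)$ starting from $X^0$, and
\begin{equation}\label{eq:maxreg}
\|X\|_{\EE}\lesssim\|X^0\|_\VV+\|f\|_{L^2(I\times\Omega)},
\end{equation}
uniformly for $|I|\le1$. This is the usual maximal regularity of a non-negative
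self-adjoint operator. It follows from the spectral theorem and the identity
\[
\|\del_tX\|_\HH^2+\|\bA X\|_\HH^2+\frac{d}{dt}\|\bA^{1/2}X\|_\HH^2
=\|\bB f\|_\HH^2.
\]

\section{Proof of Theorem \ref{thm:spectral}}\label{sec:spectral}

\begin{lemma}[Bernstein inequalities]\label{lem:bernstein}
There is $C_0\ge1$ such that, for $\mu\ge1$ and $X\in E_\mu$, the function
$\zeta:=\bB^*X$ is smooth on $\overline\Omega$ and satisfies
\begin{align}
\|\del^\alpha\zeta\|_{L^\infty(\Omega)}&\le(C_0\mu)^{|\alpha|+3}\|X\|_\HH
\qquad\text{for every multi-index }\alpha,\label{eq:upper}\\
\|X\|_\HH&\le C_0\mu\,\|\zeta\|_{L^\infty(\Omega)}.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
On $E_\mu$ we have $\|\bA X\|_\HH\le\mu^2\|X\|_\HH$ and
\begin{equation}\label{eq:H1}
\|\bB^*X\|_{H^1}+\|\del_1X\|_\HH\lesssim\|X\|_\VV\lesssim\mu\|X\|_\HH,
\end{equation}
where $\del_1X:=(\del_1y,h')$. Horizontal translations are unitary on $\HH$ and
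preserve the form defining $\bA$, so they preserve the closed space $E_\mu$.
Taking difference quotients, we see that $\del_1$ maps $E_\mu$ to itself.

Since $m(\del_1X)=m(\bA X)=0$, we have $\del_1\bB^*=\bB^*\del_1$ and
$\Delta\bB^*=-\bB^*\bA$ on $E_\mu$. Consequently,
\[
\del_1^j\del_2^{2k}\zeta=\bB^*\del_1^j(-\bA-\del_1^2)^kX,
\qquad
\|\del_1^j\del_2^{2k}\zeta\|_{H^1}\le(C\mu)^{j+2k+1}\|X\|_\HH.
\]
Thus $\|\del^\alpha\zeta\|_{L^2}\le(C\mu)^{|\alpha|+1}\|X\|_\HH$ for all $\alpha$,
and the embedding $H^2(\Omega)\subset C^0(\overline\Omega)$ gives
\eqref{eq:upper}.

Next, $\zeta(\cdot,-1)=0$ and $\zeta(\cdot,1)=2m(X)-\sigma h''$, where $h''$ has
mean zero. By \eqref{eq:H1},
\[
8\pi\,m(X)^2+\sigma^2\|h''\|_{L^2}^2=\int_\T\zeta(\cdot,1)^2
=2\int_\Omega\zeta\,\del_2\zeta\lesssim\mu\|\zeta\|_{L^2}\|X\|_\HH.
\]
As $y=\zeta-m(X)(1+x_2)$ and $\|h'\|_{L^2}\le\|h''\|_{L^2}$, we obtain
\[
\|X\|_\HH^2\lesssim\|\zeta\|_{L^2}^2+\mu\|\zeta\|_{L^2}\|X\|_\HH
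\lesssim\mu\|\zeta\|_{L^2}\|X\|_\HH,
\]
which gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
Normalize $\|X\|_\HH=1$, and regard $\zeta=\bB^*X$ as a periodic function on the
convex strip $\R\times(-1,1)$. Fix a disc $D\Subset\omega$, with center $x^0$ and
radius $r<1$. Every point of $\Omega$ has a representative $x^0+\ell v$ with
$|v|=1$ and $0\le\ell\le4$.

We interpolate $s\mapsto\zeta(x^0+sv)$ at the $N$ nodes $s_i=ir/N$, $0\le i<N$,
which correspond to points of $D$. At $s=\ell$, the absolute values of the
Lagrange basis polynomials add up to at most
\[
\sum_{i=0}^{N-1}\frac{(4N/r)^{N-1}}{i!\,(N-1-i)!}
=\frac{(8N/r)^{N-1}}{(N-1)!}\le\Big(\frac{8e}{r}\Big)^N.
\]
By \eqref{eq:upper}, the $N$-th derivative in $s$ is at most
$2^N(C_0\mu)^{N+3}$. The interpolation error at $s=\ell$ is therefore at most
$8^N(C_0\mu)^{N+3}/N!$. Using \eqref{eq:lower} and $N!\ge(N/e)^N$, we find
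\[
1\le C_0\mu\Big(\frac{8e}{r}\Big)^N\|\zeta\|_{L^\infty(D)}
+(C_0\mu)^4\Big(\frac{8eC_0\mu}{N}\Big)^N.
\]
For $N=\lceil8e^2C_0\mu\rceil$, the last term is at most
$(C_0\mu)^4e^{-8C_0\mu}\le\frac12$. Hence $\|\zeta\|_{L^\infty(D)}\ge e^{-C\mu}$.
Finally, Agmon's inequality on the disc and \eqref{eq:upper} give
\[
e^{-2C\mu}\le\|\zeta\|_{L^\infty(D)}^2
\lesssim\|\zeta\|_{L^2(D)}\|\zeta\|_{H^2(D)}
\lesssim\mu^5\|\zeta\|_{L^2(\omega)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:nonlinear}

Since controls can be extended by zero, we may shrink $\omega$ and assume that
$\omega\subset\T\times(-1,1-\delta)$ for some $\delta\in(0,1)$.

\subsection{Change of variables}\label{sec:change}
Fix $\chi\in C_c^\infty(-\delta,\delta)$ equal to $1$ near $0$, and let
$\langle n\rangle:=(1+n^2)^{1/2}$. For scalar or vector functions $f,g$ on $\T$,
with Fourier coefficients $f_n,g_n$, set
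\[
R(f,g)(x):=\sum_{n\in\Z}\chi\big(\langle n\rangle(x_2-1)\big)
\big(f_n+(x_2-1)g_n\big)e^{inx_1}.
\]
Then $R(f,g)=f$ and $\del_2R(f,g)=g$ at $x_2=1$, while $R(f,g)=0$ for
$x_2\le1-\delta$. Write
$|\varphi|_k:=\sup_{x_2}\|\varphi(\cdot,x_2)\|_{H^k(\T)}$. Parseval's identity
and scaling in $x_2$ give
\begin{align}
\|R(f,g)\|_{H^k(\Omega)}&\lesssim\|f\|_{H^{k-1/2}}+\|g\|_{H^{k-3/2}}
&&(k=2,3),\label{eq:R1}\\
|R(f,g)|_k&\lesssim\|f\|_{H^k}+\|g\|_{H^{k-1}}
&&(k=0,1).\label{eq:R2}
\end{align}
Applying $\|f\|_{L^\infty(\T)}^2\lesssim\|f\|_{L^2(\T)}\|f\|_{H^1(\T)}$ on each
horizontal circle, we also get
\begin{equation}\label{eq:product}
\|\varphi\|_{L^\infty(\Omega)}\lesssim|\varphi|_1,
\qquad
\|\varphi\psi\|_{L^2(\Omega)}\lesssim
|\varphi|_0\,\|\psi\|_{L^2(\Omega)}^{1/2}\|\psi\|_{H^1(\Omega)}^{1/2}.
\end{equation}

Let $b(p):=(1+p^2)^{-3/2}$ and $\nu(p):=b(p)\,(-p,1)$, with derivatives $b_p$ and
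$\nu_p$. We define a map $\Psi_h$, a factor $a_h$ and a new unknown $y$ by
\begin{equation}\label{eq:change}
\boxed{
\begin{gathered}
\Psi_h:=\id+R\big(h\be_2,\ \nu(h')-\be_2\big),\qquad
a_h:=1+R\big(b(h')-1,\ 0\big),\\
\varrho\circ\Psi_h=a_h\,y.
\end{gathered}}
\end{equation}
Thus $\Psi_h=\id$ and $a_h=1$ for $x_2\le1-\delta$, and everywhere if $h=0$. At
$x_2=1$,
\begin{equation}\label{eq:traces}
\Psi_h=(x_1,1+h),\quad\del_2\Psi_h=b(h')\,(-h',1),\quad
a_h=b(h'),\quad\del_2a_h=0.
\end{equation}

\begin{lemma}[Linear boundary conditions]\label{lem:change}
On a small open ball $\UU\subset H^{5/2}(\T)$ centered at $0$, the following
hold.
\begin{enumerate}
\item The map $h\mapsto\Psi_h-\id$ is Lipschitz into $H^3(\Omega)$. The maps
$h\mapsto a_h$, $a_h^{-1}$, $(D\Psi_h)^{-1}$ are Lipschitz into $H^2(\Omega)$.
\item $\Psi_h$ is a $C^1$-diffeomorphism from $\overline\Omega$ onto
$\overline{\Omega_h}$.
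\item A function $\varrho\in H^1(\Omega_h)$ satisfies the third and fourth lines
of \eqref{eq:stefan} if and only if $(y,h)\in\VV$. If $\varrho\in H^2(\Omega_h)$,
then
\[
\nabla\varrho(x_1,1+h)\cdot(-h',1)=\del_2y(x_1,1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $b,\nu,b_p,\nu_p$ are convergent power series near $0$, so they act
as Lipschitz maps on a small ball of the Banach algebra $H^{3/2}(\T)$. Claim (1)
follows from \eqref{eq:R1}, and from Neumann series in the Banach algebra
$H^2(\Omega)$.

Since $H^3\subset C^1$, the lift of $\Psi_h$ to the convex strip is $C^1$-close
to the identity. Hence $\Psi_h$ is an injective local diffeomorphism. It fixes
the bottom and sends the top onto the graph of $1+h$, so its image is the region
between these curves. This proves (2).

By \eqref{eq:traces}, at $x_2=1$ the identity $\varrho\circ\Psi_h=a_hy$ and its
$x_2$-derivative read
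\[
\varrho=b(h')\,y,\qquad b(h')\,\nabla\varrho\cdot(-h',1)=b(h')\,\del_2y.
\]
The Gibbs--Thomson condition is $\varrho=-\sigma b(h')h''$, so dividing by
$b(h')$ gives (3).
\end{proof}

Both $\Psi_h$ and the stretching used in \eqref{eq:class} are bounded in
$W^{2,4}$, and depend continuously on $h$ in $C^1$. Since $H^1\subset L^4$, and
since $H^2$ functions are multipliers of $L^2$, $H^1$ and $H^2$, the norms
$\|\varrho\|_{H^k(\Omega_h)}$ and $\|y\|_{H^k(\Omega)}$ are uniformly equivalent
for $k=0,1,2$. For the same reasons, if $h\in C^0(I;\UU)$, then $\varrho$ has the
regularity in \eqref{eq:class} exactly when $y\in C^0(I;H^1)\cap L^2(I;H^2)$.

We turn to the heat equation. Put $\nabla_h:=(D\Psi_h)^{-\top}\nabla$ and
$\Delta_h:=\nabla_h\cdot\nabla_h$; these are the pull-backs of $\nabla$ and
$\Delta$. For a function $k$ on $\T$, put
\[
\dot\Psi_h[k]:=R\big(k\be_2,\ \nu_p(h')k'\big),\qquad
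\dot a_h[k]:=R\big(b_p(h')k',\ 0\big).
\]
Functions in $H^1(\T)$ are multipliers of $L^2(\T)$ and $H^{-1}(\T)$, so
\eqref{eq:R2} gives
\begin{equation}\label{eq:dots}
|\dot\Psi_h[k]|_1+|\dot a_h[k]|_0\lesssim\|k\|_{H^1},
\qquad
|\dot\Psi_h[k]|_0\lesssim\|k\|_{L^2}.
\end{equation}
Let $h\in C^0(I;\UU)\cap H^1(I;L^2)$ and $w:=\varrho\circ\Psi_h\in L^2(I;H^1)$.
Then
\begin{equation}\label{eq:chain}
\del_tw=(\del_t\varrho)\circ\Psi_h+\dot\Psi_h[\del_th]\cdot\nabla_hw
\end{equation}
as soon as one of $\del_tw$, $\del_t\varrho$ is square integrable. Indeed, this
is the usual chain rule when $h$ is smooth in time. In general one mollifies $h$
in time and passes to the limit in $L^1_{\rm loc}$, since $\Psi_h$ then converges
in $C^0(I;C^1)$ and $\dot\Psi_h[\del_th]$ converges in $L^2(I\times\Omega)$.

If $X=(y,h)\in\EE(I)$ and $h$ takes values in $\UU$, we also have
$\del_ta_h=\dot a_h[\del_th]$. Substituting $w=a_hy$ in \eqref{eq:chain} yields
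\begin{equation}\label{eq:heat}
(\del_t\varrho-\Delta\varrho)\circ\Psi_h=a_h\big(\del_ty-\Delta y-\NN(X)\big),
\end{equation}
where $\NN(X):=P_h\,y+Q_h(\del_th,y)$ and
\[
P_h\,y:=a_h^{-1}\Delta_h(a_hy)-\Delta y,\qquad
Q_h(k,y):=a_h^{-1}\big(\dot\Psi_h[k]\cdot\nabla_h(a_hy)-\dot a_h[k]\,y\big).
\]
Recall that $\Psi_h=\id$ and $a_h=1$ on $\omega$. By \eqref{eq:heat}, Lemma
\ref{lem:change} and Proposition \ref{prop:A}, such an $X$ corresponds to a
solution of \eqref{eq:stefan} if and only if
\begin{equation}\label{eq:abstract}
\del_tX+\bA X=\bB\big(u1_\omega+\NN(X)\big).
\end{equation}

\subsection{Fixed point argument}
Here the control is given, and we only solve the Cauchy problem.

\begin{proposition}[Quadratic error]\label{prop:fixed}
There are $\eta,C_1>0$, independent of $I$, with the following property. Let
$u\in L^2(I\times\omega)$, and let $Y\in\EE(I)$ solve
$\del_tY+\bA Y=\bB(u1_\omega)$ with $\|Y\|_\EE\le\eta$. Then \eqref{eq:abstract}
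has a solution $X\in\EE(I)$ with the same initial value, and
\[
\|X-Y\|_\EE\le C_1\|Y\|_\EE^2\le\|Y\|_\EE.
\]
Moreover, for any control, two solutions of \eqref{eq:abstract} with the same
initial value and with norms at most $2\eta$ coincide.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:change}(1), the operator $a_h^{-1}\Delta_ha_h$ is built from two
derivatives and from multiplications by $H^2$ functions which are Lipschitz in
$h$. Hence $h\mapsto P_h$ is Lipschitz from $\UU$ into $\mathscr L(H^2,L^2)$, and
$P_0=0$.

By \eqref{eq:product} and \eqref{eq:dots}, $Q_h$ is a bounded bilinear map from
$H^1(\T)\times H^1(\Omega)$ to $L^2(\Omega)$. It is Lipschitz in $h$ as well,
because $\dot\Psi_h$ and $\dot a_h$ depend on $h$ only through the factors
$\nu_p(h')$ and $b_p(h')$, which are Lipschitz into $L^\infty(\T)$.

The norm of $\EE(I)$ controls $h$ in $L^\infty_tH^{5/2}_x$, $\del_th$ in
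$L^2_tH^1_x$, and $y$ in $L^\infty_tH^1_x\cap L^2_tH^2_x$. Take $\eta\le1$ so
small that $\|X\|_\VV\le2\eta$ implies $h\in\UU$. Then
\[
\|\NN(X)-\NN(\widetilde X)\|_{L^2(I\times\Omega)}
\lesssim\theta\,\|X-\widetilde X\|_\EE
\qquad\text{if }\|X\|_\EE,\|\widetilde X\|_\EE\le\theta\le2\eta.
\]
Let $Sf$ denote the solution of $\del_tZ+\bA Z=\bB f$ starting from $0$. We must
solve $X=Y+S\NN(X)$. By \eqref{eq:maxreg}, the map $S\NN$ is $C\theta$-Lipschitz
on the ball of radius $\theta$, and it vanishes at $0$. Set $C_1:=4C$, and reduce
$\eta$ so that $C_1\eta\le1$. Then $X\mapsto Y+S\NN(X)$ is $\frac12$-Lipschitz on
the ball of radius $2\eta$, which gives uniqueness. On the closed ball of radius
$2\|Y\|_\EE$ we have $\|S\NN(X)\|_\EE\le C_1\|Y\|_\EE^2\le\|Y\|_\EE$. This ball
is therefore invariant, and contains a fixed point.
\end{proof}

\subsection{The iteration}\label{sec:iteration}
Set $K:=K_0+1$, with $K_0$ from Theorem \ref{thm:spectral}.

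\begin{proposition}[One step]\label{prop:step}
There is $\mu_*\ge40K$ such that the following holds for $\mu\ge\mu_*$. If
$\|X^0\|_\VV\le e^{-4K\mu}$, then there are a control $u$ and a solution $X$ of
\eqref{eq:abstract} on $[0,8K/\mu]$, starting from $X^0$, with
\[
\|u\|_{L^2}+\|X\|_\EE\le e^{K\mu}\|X^0\|_\VV,
\qquad
\|X(8K/\mu)\|_\VV\le e^{-K\mu}\|X^0\|_\VV.
\]
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $E_\mu$. The map
$g\mapsto\Pi\bB(g1_\omega)$ from $L^2(\omega)$ to $E_\mu$ has adjoint
$Z\mapsto(\bB^*Z)|_\omega$. By Theorem \ref{thm:spectral}, it has a linear right
inverse $G$ of norm at most $e^{K_0\mu}$. Put $\tau:=4K/\mu$ and
\[
u(t):=-\tau^{-1}Ge^{-t\bA}\Pi X^0\quad\text{on }(0,\tau),
\qquad u(t):=0\quad\text{on }(\tau,2\tau).
\]
Let $Y$ be the solution of the linear system with this control, starting from
$X^0$. Duhamel's formula gives $\Pi Y(\tau)=0$, and hence
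\[
\|Y(2\tau)\|_\VV\le e^{-\mu^2\tau}\|Y(\tau)\|_\VV\le e^{-4K\mu}\|Y\|_\EE.
\]
By \eqref{eq:maxreg}, for large $\mu$,
\[
\|u\|_{L^2}+\|Y\|_\EE\le C\sqrt\mu\,e^{K_0\mu}\|X^0\|_\VV
\le\tfrac12e^{K\mu}\|X^0\|_\VV\le e^{-3K\mu}\le\eta.
\]
Proposition \ref{prop:fixed} provides $X$ with $\|X\|_\EE\le2\|Y\|_\EE$, which
proves the first estimate. For large $\mu$, it also gives
\[
\|X(2\tau)\|_\VV\le\big(e^{-4K\mu}+C_1e^{-3K\mu}\big)\|Y\|_\EE
\le e^{-K\mu}\|X^0\|_\VV.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1.} \emph{Construction.}
Set
\[
\mu_0:=\max\{\mu_*,40K/T\},\qquad\mu_j:=(5/4)^j\mu_0,\qquad
t_0:=0,\qquad t_{j+1}:=t_j+8K/\mu_j.
\]
Then $t_j$ increases to $T_0:=40K/\mu_0\le\min\{T,1\}$. Take $M$ so large that
$h^0\in\UU$. By Lemma \ref{lem:change}, the transformed datum $X^0=(y^0,h^0)$
belongs to $\VV$, and $\|X^0\|_\VV\lesssim\varepsilon$. Since
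$\mu_0\lesssim1+1/T$, a large $M$ also ensures $\|X^0\|_\VV\le e^{-4K\mu_0}$.

We apply Proposition \ref{prop:step} successively on the intervals
$I_j:=[t_j,t_{j+1}]$, with $\mu=\mu_j$. This is allowed, because
$\mu_j=4(\mu_{j+1}-\mu_j)$ gives by induction
\[
\|X(t_j)\|_\VV\le e^{-4K(\mu_j-\mu_0)}\|X^0\|_\VV\le e^{-4K\mu_j}.
\]
The resulting control and state satisfy
\[
\|u\|_{L^2(I_j\times\omega)}+\|X\|_{\EE(I_j)}
\le e^{K\mu_0-3K(\mu_j-\mu_0)}\|X^0\|_\VV\le2^{-j}e^{K\mu_0}\|X^0\|_\VV.
\]
They therefore join into a solution $X\in\EE([0,T_0])$ of \eqref{eq:abstract},
with $X(T_0)=0$ and
\begin{equation}\label{eq:total}
\|u\|_{L^2}+\|X\|_\EE\le2e^{K\mu_0}\|X^0\|_\VV\le2e^{-3K\mu_*}.
\end{equation}
Extend $u$ and $X$ by zero up to time $T$. By Section \ref{sec:change}, the
function $\varrho:=(a_hy)\circ\Psi_h^{-1}$ and the height $h$ solve
\eqref{eq:stefan} in the class \eqref{eq:class}, and both vanish at time $T$.
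For large $M$, \eqref{eq:total} gives the stated bound on $u$.

\smallskip\noindent
\textbf{Step 2.} \emph{Uniqueness.}
We may assume that $\mu_*$ was chosen with $2e^{-3K\mu_*}<\min\{\eta,\eta_1\}$,
where $\eta_1$ comes from Lemma \ref{lem:hidden}. Consider a second solution in
the class \eqref{eq:class}, with the same data and control. Let $t_*$ be the last
time up to which the two agree, and suppose that $t_*<T$. By continuity, Lemma
\ref{lem:hidden} applies to the second solution on a short interval $I$ starting
at $t_*$. Its transform $\widetilde X$ thus belongs to $\EE(I)$ and solves
\eqref{eq:abstract}. As $I$ shrinks, $\|\widetilde X\|_{\EE(I)}$ tends to
$\|X(t_*)\|_\VV<\eta$. Proposition \ref{prop:fixed} then gives $\widetilde X=X$
for some time beyond $t_*$, a contradiction.
\end{proof}

\section{Epilogue}\label{sec:epilogue}

We close by indicating where the hypotheses enter.
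\begin{enumerate}
\item \textbf{Surface tension.} We use $\sigma>0$ in the norm \eqref{eq:norm},
and to read $h''$ from the trace of $y$. The proof says nothing about the case
$\sigma=0$ raised in \cite{GM}.
\item \textbf{Geometry.} Lemma \ref{lem:bernstein} relies on invariance under
horizontal translations. A general reference domain would need another proof of
the spectral inequality.
\item \textbf{Dimension.} The change of variables \eqref{eq:change} uses the fact
that the curvature of a planar graph is a scalar multiple of $h''$. The mean
curvature of a surface is not related to $\Delta h$ in this way, so the
three-dimensional problem would need a different reduction.
\end{enumerate}

\appendix
\section{Toolkit}\label{sec:toolkit}

The class \eqref{eq:class} imposes no condition on time derivatives. For small
solutions, the equations supply them.

\begin{lemma}\label{lem:hidden}
There is $\eta_1>0$ with the following property. Let $(\varrho,h)$ solve
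\eqref{eq:stefan} on $I$ in the class \eqref{eq:class}, with
$u\in L^2(I\times\omega)$ and with $h$ taking values in $\UU$. If its transform
$X=(y,h)$ satisfies $\sup_I\|X\|_\VV\le\eta_1$, then $X\in\EE(I)$.
\end{lemma}

\begin{proof}
By Section \ref{sec:change}, we have $X\in C^0(I;\VV)$, $y\in L^2(I;H^2)$ and
$\del_th=-\del_2y(\cdot,1)$. The trace inequality gives
$\|\del_th\|_{L^2}^2\lesssim\|y\|_{H^1}\|y\|_{H^2}$. With $w=a_hy$, it follows
from \eqref{eq:product} and \eqref{eq:dots} that
\[
\|\dot\Psi_h[\del_th]\cdot\nabla_hw\|_{L^2(\Omega)}
\lesssim\|y\|_{H^1}\|y\|_{H^2}\in L^2(I).
\]
Since $\del_t\varrho=\Delta\varrho+u1_\omega$ is square integrable,
\eqref{eq:chain} shows that $\del_tw\in L^2(I\times\Omega)$.

For small $s>0$, work on $I_s:=I\cap(I-s)$ and write
\[
X^s(t):=\frac1s\int_t^{t+s}X,\qquad D_sX(t):=\frac{X(t+s)-X(t)}{s}.
\]
Then $\del_tX^s=D_sX$ and $\del_2y^s(\cdot,1)=-D_sh\in C^0(I_s;H^1)$. By
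Proposition \ref{prop:A}, $X^s$ belongs to $\EE(I_s)$ and
\[
\del_tX^s+\bA X^s=\bB(D_sy-\Delta y^s).
\]
Next, $D_sw=a_{h(t+s)}D_sy+(D_sa_h)\,y$, and
$|D_sa_h|_0\lesssim\|D_sh\|_{H^1}$ by \eqref{eq:R2}. So \eqref{eq:product} gives,
at each time,
\[
\|D_sy\|_{L^2}\lesssim\|D_sw\|_{L^2}+\eta_1\|D_sX\|_\HH.
\]
Applying \eqref{eq:maxreg} to $X^s$, we obtain
\[
\|D_sX\|_{L^2(I_s;\HH)}\lesssim\eta_1+\|y\|_{L^2(I;H^2)}
+\|\del_tw\|_{L^2(I\times\Omega)}+\eta_1\|D_sX\|_{L^2(I_s;\HH)}.
\]
For small $\eta_1$ the last term is absorbed, and the resulting bound is uniform
in $s$. Hence $X\in H^1(I;\HH)$. In particular
$\del_2y(\cdot,1)=-\del_th\in L^2(I;H^1)$, so $X\in L^2(I;\DD(\bA))$.
\end{proof}

\end{document}
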